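# THE MEMORY COST OF ANYTIME-VALID INFERENCE FOR FRÉCHET VARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When manifold-valued data lie in a convex region, a one-pass procedure storing one centre and two sums matches the offline Fréchet variance to first order. We determine how much memory this takes when the data may spread over a whole closed manifold. On spheres and projective spaces, polylogarithmic memory suffices if and only if the cut locus has dimension at most two. Planar shapes with four landmarks are therefore easy, whereas five landmarks require $n^{3/11-o(1)}$ bits. On every closed manifold of dimension $p\ge3$ and for every distribution, $n^{p(p-3)/(p^2+3)}$ bits suffice up to logarithmic factors, and real projective space shows that this exponent is optimal. We obtain matching accuracy bounds across memory budgets, together with finite-sample confidence sequences. The lower bounds apply to all one-pass procedures, regardless of computing time.

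## 1 INTRODUCTION

The Fréchet variance of a random object is its smallest expected squared distance from a point (Fréchet, 1948). Fixed-sample inference was developed by Dubey & Müller (2019). Anonymous (2027) constructs asymptotic confidence sequences in two ways. The offline method keeps the sample and refits the mean, while the online method evaluates each loss at a stochastic-gradient centre. Under smoothness and strong convexity on a region containing the data, the two estimates differ by $o(n^{-1/2})$ almost surely. Discarding the sample then costs nothing to first order.

Directions, axes, rotations and shapes need not lie in such a region. Squared distance is singular along the cut locus, so the Fréchet function can have many local minima, and a gradient method can settle at the wrong one. The offline estimator nevertheless has error $O(n^{-1/2})$ on every closed manifold, uniformly over distributions. We ask whether any procedure with little memory can do the same.

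Memory-constrained rates are known for nonparametric regression (Quan & Lin, 2022). Closer to our problem, Li et al. (2023) show that recording a function $u\mapsto n^{-1}\sum_i|\langle x_i,u\rangle|$ on $\mathbb S^p$ to accuracy $\varepsilon$ takes about $\varepsilon^{-2p/(p+3)}$ bits. They build on the approximation of zonoids (Bourgain et al., 1989; Matoušek, 1996), from which we borrow the idea of combining exact local summaries with sampling. Their lower bound concerns recording the entire function for a worst-case data set. We need only its minimum and have independent observations, so different regions can be examined at different times.

For detecting one of $K$ alternatives of strength $\rho$, Dagan & Shamir (2018) prove that sample size times memory must be about $K/\rho^2$, provided that $\rho$ is polynomially small in $K$. Garg et al. (2026) treat planted structures. For noisy parity, the approach of Raz (2016) and Garg et al. (2021) has led to the optimal dependence on the noise, for sample sizes up to a fractional power of $K$ (arXiv:2612.49123; arXiv:2612.50783). Our alternatives are supported on overlapping thin tubes, and the sample size is at least of order $K$. A procedure can profit from storing selected observations, and a sharp bound must account for this.

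Our contributions are threefold. We construct one-pass procedures and finite-sample confidence sequences on every closed manifold, without convexity or uniqueness of the mean. We prove a general memory lower bound that accounts for both running sums and stored observations. Finally, we show that the two sides match on projective spaces, which locates the transition at cut loci of dimension two.

Section 2 describes the procedures, Section 3 states the guarantees and Section 4 discusses their limits. Appendix A contains the proofs.

## 2 METHODOLOGY

Let $\mathcal M$ be a closed manifold, meaning a compact connected smooth Riemannian manifold without boundary, with distance $d$. The observations $X_1,X_2,\ldots$ are independent with law $P$. Put

$$F(m)=\mathbb E\,d(X,m)^2,\qquad F_n(m)=\frac1n\sum_{i\le n}d(X_i,m)^2,\qquad V=\min F,\qquad \widehat V_n=\min F_n .$$

We write $Pf=\int f\,dP$ and $L=\log n$.

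### 2.1 Memory and accuracy target

**Definition 1 (One-pass procedure).** A one-pass procedure with $S$ bits has states $M_t=\Psi_t(M_{t-1},X_t,\xi)$ in a set of at most $2^S$ elements. Here $M_0$ is fixed, $\xi$ is a random seed independent of the data, and the $\Psi_t$ are arbitrary measurable maps. Its report is a function of $(M_n,\xi)$.

For integers $c\ge1$ and $p\ge c+2$, define

$$r_{p,c}(n,S)=S^{-\frac{p+c+2}{2p}}\Big(\frac Sn\Big)^{\frac{c+1}{p+c}},\qquad s_{p,c}=\frac{p(p-c-2)}{p^2+c^2+2c}.\tag{1}$$

Equivalently,

$$r_{p,c}(n,S)=n^{-1/2}\Big(\frac{n^{s_{p,c}}}{S}\Big)^{\theta},\qquad \theta=\frac{p^2+c^2+2c}{2p(p+c)}>\frac25 .\tag{2}$$

Thus $n^{s_{p,c}}$ is the budget at which this rate becomes parametric.

### 2.2 Representative geometries

The compact rank-one symmetric spaces are the spheres and the projective spaces $\mathbb{FP}^q$, $q\ge2$. Here $\mathbb F$ is $\mathbb R$, $\mathbb C$, $\mathbb H$ or, for $q=2$, the octonions. Write $p$ for the real dimension and $\kappa$ for the dimension of the cut locus. Spheres have $\kappa=0$. Projective spaces have $p=cq$ and $\kappa=p-c$, where $c=\dim_{\mathbb R}\mathbb F$. Real projective spaces describe axial data, and $\mathbb{CP}^q$ is the space of planar shapes with $q+2$ landmarks (Kendall, 1984).

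We consider three settings, each with a rate $r$.

- **(A)** $\mathcal M$ is any closed manifold of dimension at most $p$, where $p\ge3$, and $P$ is arbitrary. Set $c=1$ and $r=r_{p,1}$.
- **(B)** $\mathcal M$ is a projective space with $\kappa\ge2$, and $P$ has density at most a fixed $B\ge2$ with respect to the uniform law. Set $r=r_{p,c}$.
- **(C)** $\mathcal M$ is a sphere or a projective space with $\kappa\le2$, and $P$ is arbitrary. Set $r=0$.

### 2.3 Multiscale online estimation

Choose finitely many smooth parametrizations $\phi$, each defined near $[-2,3]^p$, whose images of $[0,1]^p$ cover $\mathcal M$. If $\dim\mathcal M<p$, add dummy coordinates. The algorithms run in all charts in parallel and return the smallest value found, truncated to $[0,\operatorname{diam}(\mathcal M)^2]$. Within a chart put $\ell_x(u)=d(x,\phi(u))^2$, and regard $F$ and $F_n$ as functions of $u$.

For dyadic $h$, let $\Pi_h$ be tensor-product interpolation of degree $\nu$ at equally spaced nodes, endpoints included, on each dyadic cube of side $h$ in $[0,1]^p$. Take $\nu=1$ in (A) and $\nu=p+1$ otherwise. Put $R_h=\mathrm{id}-\Pi_h$. The losses are uniformly Lipschitz, so $|R_h\ell_x|\le C_0h$. For a dyadic cube $Q$ of side $h$, set

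$$\omega_Q(x)=\sup_Q|R_h\ell_x|.$$

Both algorithms use the first $n'=n-\lfloor nL^{-4}\rfloor$ observations to accumulate the nodal values of a coarse interpolant $\Pi_{h_0}F_{n'}$. They then refine it one region at a time with fresh observations. Only the tables on the current search path, those of their siblings, and the smallest value found so far are kept.

In (A) and (B), let $N$ be the smallest power of two with $N\ge S^{1/p}L^6$. Let $J$ be the largest integer with $N^p2^{J(p+c)}\le nL^{-13}$. If $J<0$, store the whole sample. Otherwise set

$$\delta=2^{-J},\qquad h_j=\frac{2^{-j}}N,\qquad \varepsilon=\delta^{c+1}N^{-(p+c+2)/2},\qquad m_j=\Big\lceil \frac{L^7h_j^{c+2}}{\varepsilon^2}\Big\rceil .\tag{3}$$

**Algorithm 1: Refinement with selective storage, for (A) and (B)**

1. Give the cube $[0,1]^p$ the table $T=\Pi_{h_0}F_{n'}$.
2. Visit the dyadic cubes of side $2^{-j}$, $1\le j\le J$, depth first. On entering $Q$, read $m_j$ observations. Form $T_Q$ by adding their average of $(\Pi_{h_j}-\Pi_{h_{j-1}})\ell_{X_i}$ to the parent's table, restricted to $Q$.
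3. At a cube $Q$ of side $\delta$, read $m_J$ further observations. Retain each observation $x$ independently with probability
$$\pi_Q(x)=\max\Big\{n^{-1},\ \sup_Q|R_{h_J}\ell_x|/(C_0h_J)\Big\}.$$
4. Abandon $Q$ if the number retained exceeds $L^8N^p$. Otherwise minimize over $Q\cap n^{-1}\mathbb Z^p$ the function
$$\widetilde F_Q=T_Q+m_J^{-1}\sum_{x\text{ retained}}R_{h_J}\ell_x/\pi_Q(x).$$

In (C), let $h_0$ be the largest power of $1/2$ not exceeding $L^{-7}$, and let $\varepsilon=n^{-1/2}L^{-3}$.

**Algorithm 2: Adaptive refinement, for (C)**

1. Search all cubes of side $h_0$ in parallel. Each search is depth first and starts from $T_Q=\Pi_{h_0}F_{n'}$.
2. At a cube $Q$ of side $h$, compute the average $\bar\omega$ of $\omega_Q$ over $\lceil L^2h/\varepsilon\rceil$ observations.
3. If $\bar\omega\le2\varepsilon$, minimize $T_Q$ over $Q$ and leave $Q$.
4. Otherwise read $\lceil L^2h\bar\omega/\varepsilon^2\rceil$ observations. Add their average of $(\Pi_{h/2}-\Pi_h)\ell_{X_i}$ to $T_Q$ to obtain the children's tables, and visit the children.

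Stored numbers and observations are rounded to precision $n^{-5}$. A run that finds no value or exhausts the stream returns zero.

## 3 THEORETICAL GUARANTEES

Constants, and the meaning of "large $n$", depend only on $\mathcal M$, $p$ and $B$. They never depend on $P$ or $S$.

**Theorem 1 (One-pass approximation of the offline variance).** *In each of (A), (B) and (C) there is a constant $C$ with the following property. For all large $n$ and $1\le S\le n$, the corresponding algorithm uses at most $S\log^Cn$ bits, and its output satisfies*

$$\mathbb P\Big\{|\widetilde V_n-\widehat V_n|>\frac{n^{-1/2}+r(n,S)}{\log n}\Big\}\le n^{-3}.$$

The threshold at $\kappa=2$ comes from a count. At scale $h$, one observation creates interpolation errors of order $h$ on about $h^{-\kappa}$ cubes along its cut locus. The variances of the local corrections therefore sum to about $h^{2-\kappa}$. If $\kappa\le2$, the corrections can be estimated one after another with few observations. For larger $\kappa$, many must be estimated simultaneously.

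In (A), no description of the cut locus is needed. Squared distance can only have concave kinks, and a large mass of such kinks near a point prevents it from being nearly optimal.

**Theorem 2 (Matching lower bound).** *Let $\mathcal M$ be a projective space with $\kappa\ge2$ and uniform law $P_0$. There is a constant $C$ such that the following holds for all large $n$, all $1\le S\le n$ and every one-pass procedure with $S$ bits. Some law $P_1$, with a smooth density in $[1/2,3/2]$, satisfies*

$$V(P_0)-V(P_1)\ge \Delta:=r_{p,c}(n,S)/\log^Cn,$$

*while the laws of the report under $P_0$ and $P_1$ are within $1/10$ in total variation.*

*In particular, every estimator errs by at least $\Delta/2$ with probability at least $0.45$ under one of these laws. Every interval with coverage at least $0.9$ for all such densities has length at least $\Delta$ with $P_0$-probability at least $0.7$.*

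The alternatives perturb $P_0$ in a thin tube around the cut locus of an unknown point. The proof caps the likelihood ratio of the memory state and controls its growth on dyadic time intervals. The resulting bound, Proposition A.1, has two terms, which correspond to the tables and the retained observations of Algorithm 1.

**Corollary 1 (Finite-sample confidence sequence).** *In each setting, fix $s\in[0,1)$ and $\alpha\in(0,1)$. There is a one-pass procedure, requiring no horizon and using $O(n^s\log^Cn)$ bits at time $n$, such that for every $P$ in the setting*

$$\mathbb P\Big[|\widetilde V_n-V|\le C_\alpha\Big\{\Big(\frac{\log\log n}{n}\Big)^{1/2}+r(n,n^s)\Big\}\ \text{ for all }n\ge3\Big]\ge1-\alpha .$$

*Moreover, $\widetilde V_n-\widehat V_n=o_{\rm a.s.}(n^{-1/2})$ in (C), and in (A) and (B) whenever $s\ge s_{p,c}$.*

This recovers the first-order equivalence of Anonymous (2027) without localizing the data or assuming a unique mean. On projective spaces, Theorem 2 shows that the second term of the width is necessary up to logarithmic factors when $\alpha\le0.1$.

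**Corollary 2 (Minimax rate and dichotomy).**

*(i) In (B), the minimax mean absolute error of one-pass procedures with $S$ bits is $n^{-1/2}+r_{p,c}(n,S)$, up to powers of $\log n$, for $\log^Cn\le S\le n$. On $\mathbb{RP}^p$, $p\ge3$, the same holds over all laws.*

*(ii) On a compact rank-one symmetric space, mean absolute error $O(n^{-1/2})$ is attainable uniformly over all laws with polylogarithmic memory if and only if $\kappa\le2$.*

*(iii) For $q\ge3$, the lower bound $r_{q,1}(n,S)/\log^Cn$ also holds over all laws on $\mathrm{SO}(q+1)$ and on the Grassmannian of $k$-planes in $\mathbb R^{k+q}$.*

Table 1: Bits required for uniform error $O(n^{-1/2})$, up to powers of $\log n$.

| Space | Laws | Memory |
|---|---|---|
| Any closed manifold of dimension at most 3, including $\mathrm{SO}(3)$ | all | polylogarithmic |
| Spheres, $\mathbb{CP}^2$ and their products | all | polylogarithmic |
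| Any closed manifold of dimension $p\ge4$ | all | at most $n^{p(p-3)/(p^2+3)}$ |
| $\mathbb{RP}^p$, $p\ge4$ | all | $n^{p(p-3)/(p^2+3)}$ |
| $\mathbb{CP}^q$, $q\ge3$ | bounded density | $n^{q(q-2)/(q^2+2)}$ |
| $\mathrm{SO}(q+1)$, $q\ge4$ | all | at least $n^{q(q-3)/(q^2+3)}$ |

**Comparison with sketching.** For $c=1$, the first factor in (1) is the sketching accuracy $S^{-(p+3)/(2p)}$ of Li et al. (2023). The second is the gain from reusing memory along an independent stream. In dimension three, it reduces the requirement from about $n^{1/2}$ bits to polylogarithmically many.

## 4 CONCLUDING REMARKS

The agreement of online and offline inference extends to all distributions on spheres and in dimension at most three. For higher-dimensional axes, shapes and rotations, uniform agreement requires polynomial memory.

The lower bounds concern guarantees that are uniform over distributions, as finite-sample calibration requires. They do not exclude faster pointwise convergence at a well-separated mean. The algorithms establish rates, and we have not optimized their logarithmic factors or running time. Over unrestricted laws on $\mathbb{CP}^q$, $q\ge3$, our results only place the memory exponent between $s_{2q,2}$ and $s_{2q,1}$.

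## REFERENCES

Anonymous. Asymptotically anytime-valid inference for Fréchet variance. Submitted to ICLR, 2027.

arXiv:2612.49123. An optimal memory lower bound for learning parity with noise.

arXiv:2612.50783. Sample–memory tradeoffs for one-pass learning with noisy labels.

A. L. Besse. *Manifolds All of Whose Geodesics Are Closed*. Springer, 1978.

J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. *Acta Mathematica*, 162, 1989.

Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. *COLT*, 2018.

P. Dubey and H.-G. Müller. Fréchet analysis of variance for random objects. *Biometrika*, 106, 2019.

M. Fréchet. Les éléments aléatoires de nature quelconque dans un espace distancié. *Annales de l'Institut Henri Poincaré*, 10, 1948.

S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.

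S. Garg, P. K. Kothari, P. Liu, and R. Raz. Memory-sample lower bounds for learning parity with noise. *RANDOM*, 2021.

D. G. Kendall. Shape manifolds, Procrustean metrics, and complex projective spaces. *Bulletin of the London Mathematical Society*, 16, 1984.

Y. Li, H. Lin, and D. P. Woodruff. The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. *SODA*, 2023.

J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Mathematica*, 177, 1996.

D. M. Oberlin and E. M. Stein. Mapping properties of the Radon transform. *Indiana University Mathematics Journal*, 31, 1982.

M. Quan and Z. Lin. Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668, 2022.

R. Raz. Fast learning requires good memory. *FOCS*, 2016.

R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin. *The Annals of Statistics*, 26, 1998.

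C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

## A THEORETICAL SUPPLEMENT

### A.1 Regularity facts

We use two standard geometric facts.

**(G1)** On a closed manifold there is $C_1$ such that $f_x(u)=\ell_x(u)-C_1|u|^2$ is concave on $[-2,3]^p$ for every $x$ (Villani, 2009, Chapter 10).

**(G2)** On a sphere or projective space of diameter $D$, the isometries act transitively, and each cut locus $\mathrm{Cut}(x)$ is a compact smooth submanifold of dimension $\kappa$. The quantity $t(x,m)=D-d(x,m)$ is both the distance from $m$ to $\mathrm{Cut}(x)$ and the distance from $x$ to $\mathrm{Cut}(m)$. In a projective space, the cut loci are exactly the projective hyperplanes (Besse, 1978, Chapter 3).

"With high probability" means with failure probability $O(n^{-4})$. If $h_0\le L^{-2}$, Hoeffding's inequality on a $1/n$-net gives, with high probability,

$$\|F_n-F\|_\infty\le C(L/n)^{1/2},\qquad \|\Pi_{h_0}F_{n'}+R_{h_0}F-F_n\|_\infty\le CL^{-3/2}n^{-1/2}.\tag{A.1}$$

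Indeed, the second function equals $(F_{n'}-F_n)-R_{h_0}(F_{n'}-F)$. The squared weights in the first term sum to $1/n'-1/n\le CL^{-4}/n$, and the summands of the second are bounded by $Ch_0$.

### A.2 Supporting results

Put $e(u)=F(u)-V\ge0$.

**Lemma A.1 (Interpolation errors).** *Let $Q$ be a dyadic cube of side $\delta$, and let $h\le\delta$ be dyadic.*

*(i) In (A) and (B), $\mathbb E|R_h\ell_X(u)|\le C\{h^{c+1}+e(u)\}$ for all $u\in[0,1]^p$. If $\min_Qe\le\delta^2$, then also $\mathbb E\sup_Q|R_h\ell_X|\le Ch\delta^c$.*

*(ii) In (C), $\sum_{Q'}\omega_{Q'}(x)\le C\delta^2/h$ for all $x$, where the sum is over the dyadic subcubes of $Q$ of side $h$.*

The next two results hold on any probability space.

**Proposition A.1 (Memory bound).** *Fix $q\ge1$. There are $C$ and $\Lambda_0$, depending only on $q$, with the following property. Let $n,K,S\ge1$ and $\Lambda\ge\max\{\Lambda_0,\log(nKS)\}$. Let $g_1,\ldots,g_K$ satisfy $P_0g_a=0$ and $|g_a|\le b:=\Lambda^{-5}$. Suppose that for all $u\in\mathbb R^K$, all nonempty $A\subset\{1,\ldots,K\}$ and all $v>0$,*

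$$P_0\Big(\sum_au_ag_a\Big)^2\le\rho^2\|u\|_2^2,\tag{A.2}$$

$$P_0\Big\{\frac1{|A|}\sum_{a\in A}g_a^2>v\Big\}\le\frac K{|A|}\Big(\frac{\rho^2}v\Big)^{q+1}.\tag{A.3}$$

*Put $dP_a=(1+g_a)\,dP_0$. For a one-pass procedure with $S$ bits, let $\mathrm{TV}_a$ be the total variation distance between the laws of $(M_n,\xi)$ under $P_a$ and $P_0$. Then*

$$n\rho^2\{S/K+(S\rho^2)^q\}\le\Lambda^{-C}\quad\Longrightarrow\quad K^{-1}\sum_a\mathrm{TV}_a\le1/10 .$$

**Lemma A.2 (One time interval).** *Take $g_a$ as in Proposition A.1, draw the data from $P_0$, and put $\mathcal F_t=\sigma(X_1,\ldots,X_t)$. Let $Z^a_{t-1}\in[0,2]$ be $\mathcal F_{t-1}$-measurable. For an interval $I\subset\{1,\ldots,n\}$, put*

$$w^a_t=Z^a_{t-1}g_a(X_t),\qquad W^a=\sum_{t\in I}w^a_t,\qquad \tau=1/(40\Lambda).$$

*If a random variable $M$ takes at most $2^S$ values, then*

$$\sum_a\mathbb E\big(|\mathbb E[W^a\mid M]|-\tau\big)_+\le|I|\,\Theta+2e^{-3\Lambda},\qquad \Theta=\Lambda^{C_q}\rho^2\{S+K(S\rho^2)^q\}.$$

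### A.3 Proofs

#### A.3.1 Proof of Lemma A.1

*Step 1. Pointwise bound in (A).* Multilinear interpolation has the form $\Pi_hf(u)=\mathbb Ef(U)$, where $U$ is a random vertex of the cell containing $u$ and $\mathbb EU=u$. By (G1), $R_hf_x\ge0$. Also $|R_h\ell_x-R_hf_x|\le Ch^2$, so $|R_h\ell_x|\le R_h\ell_x+Ch^2$. Since $\Pi_hF\ge V$,

$$\mathbb E|R_h\ell_X(u)|\le F(u)-\Pi_hF(u)+Ch^2\le e(u)+Ch^2 .$$

*Step 2. Supremum bound in (A).* Take $u_*\in Q$ with $e(u_*)\le\delta^2$, and a supergradient $\gamma_x$ of $f_x$ at $u_*$. The function

$$G_x(u)=f_x(u_*)+\langle\gamma_x,u-u_*\rangle-f_x(u)$$

is convex and nonnegative. On $u_*+[-2\delta,2\delta]^p$, it is bounded by the sum of its vertex values,

$$D_x=\sum_{\sigma\in\{\pm1\}^p}\{f_x(u_*)-f_x(u_*+2\delta\sigma)\}.$$

Convexity then makes $G_x$ Lipschitz on $Q\subset u_*+[-\delta,\delta]^p$, with constant $CD_x/\delta$. As $R_h$ annihilates affine functions,

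$$\sup_Q|R_h\ell_x|\le ChD_x/\delta+Ch^2.$$

Finally, $F\ge V$ gives $\mathbb ED_X\le2^pe(u_*)+C\delta^2\le C\delta^2$.

*Step 3. Decay away from the cut locus.* In (B) and (C), the loss is $(D-t)^2$, and it is smooth off $\mathrm{Cut}(x)$. In tubular coordinates around $\mathrm{Cut}(x)$, $t$ is the Euclidean norm of the normal coordinate. The derivatives of order $\nu+1$ are therefore bounded by $Ct^{-\nu}$. The constant is uniform in $x$ because the isometry group is compact and transitive.

Let $Q'$ have side $h$, and let $m'$ be the image of its centre. Use Taylor's theorem when $t(x,m')\ge Ch$, and the bound $C_0h$ otherwise. This gives

$$\omega_{Q'}(x)\le Ch\{1+t(x,m')/h\}^{-\nu}.\tag{A.4}$$

*Step 4. Setting (B).* Tube volumes give $\mathbb P\{t(X,m)\le a\}\le Ca^c$ for every $m$ and $a>0$. Since $\nu>c$,

$$\mathbb E\{1+t(X,m)/a\}^{-\nu}\le Ca^c.$$

Taking $a=h$ proves the pointwise bound. If $m$ is the image of the centre of $Q$ and $Q'\subset Q$, then $1+t(x,m)/\delta\le C\{1+t(x,m')/h\}$. Taking $a=\delta$ proves the supremum bound.

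*Step 5. Setting (C).* For $i\ge0$, at most $C2^{ip}(\delta/h)^\kappa$ subcubes have $t(x,m')\le2^ih$. This is immediate if $2^ih>\delta$. Otherwise, cover the part of $\mathrm{Cut}(x)$ within $\delta$ of $\phi(Q)$ by $C(\delta/h)^\kappa$ balls of radius $h$. Each ball is within $2^ih$ of at most $C2^{ip}$ centres.

Since $\nu=p+1$, summing (A.4) over $i$ gives $Ch(\delta/h)^\kappa\le C\delta^2/h$. □

#### A.3.2 Proof of Theorem 1: settings (A) and (B)

*Step 1. Resources.* Each stored item takes $O(L)$ bits. Since $\pi_Q\ge1/n$, rounding changes the reported value by $O(1/n)$. If $J<0$, then $n<L^{13}N^p$ and the sample fits in memory.

Otherwise there are $O(L)$ tables with $O(N^p)$ entries each, and at most $L^8N^p$ retained observations. As $N^p\le2^pSL^{6p}$, the memory bound holds.

By (3) and $p\ge c+2$, for $j\le J$,

$$2^{jp}m_j\le2L^7N^p\,2^{j(p-c-2)+J(2c+2)}\le2L^7N^p\,2^{J(p+c)}\le2nL^{-6}.$$

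The search therefore reads at most $CnL^{-5}\le n-n'$ observations.

Maximality of $J$ gives $\delta<2(N^pL^{13}/n)^{1/(p+c)}$. Using $(c+1)/(p+c)\le1/2$, $N^p\ge SL^{18}$ and (2), we obtain

$$\varepsilon\le CL^{13/2}r(n,N^p)\le Cr(n,S).\tag{A.5}$$

The definitions also give $\varepsilon\le h_J^{c+1}$. Since $p+c\ge4$, they give $\delta^2\ge(L^{13}/n)^{1/2}$.

*Step 2. Estimation error.* Define $\widetilde F_Q$ by the formula in Algorithm 1 even when $Q$ is abandoned. At a grid point $u\in Q$, the difference $\widetilde F_Q(u)-\Pi_{h_0}F_{n'}(u)$ is a sum of $J+1$ sample averages. Their means telescope to $R_{h_0}F(u)$.

The summands at level $j$ are bounded by $Ch_j$. By Lemma A.1, their mean absolute value is at most $C\{h_j^{c+1}+e(u)\}$. Both bounds also hold, with $j=J$, for the inverse-probability-weighted summands.

Bernstein's inequality and a union bound show that, with high probability, every such average has error at most

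$$C\Big[\frac{Lh_j\{h_j^{c+1}+e(u)\}}{m_j}\Big]^{1/2}+\frac{CLh_j}{m_j}\le CL^{-3}\big\{\varepsilon+\sqrt{\varepsilon e(u)}\big\}.$$

Here we used $\varepsilon\le h_j^{c+1}$. The total error is thus at most $CL^{-2}\{\varepsilon+e(u)\}$.

By (A.1), $e(u)\le F_n(u)-\widehat V_n+C(L/n)^{1/2}$. Combining this with the second part of (A.1), for large $n$,

$$|\widetilde F_Q(u)-F_n(u)|\le\tfrac12\{F_n(u)-\widehat V_n\}+\eta,\qquad \eta=CL^{-2}\varepsilon+CL^{-3/2}n^{-1/2}.\tag{A.6}$$

*Step 3. Relevant cubes are kept.* If $\min_Qe\le\delta^2$, Lemma A.1 bounds the expected number retained by $m_J(C\delta^c+1/n)\le CL^7N^p$. By Chernoff's inequality, with high probability no such cube is abandoned.

In some chart, a grid point $u$ has image within $C/n$ of an empirical mean. It satisfies $F_n(u)\le\widehat V_n+C/n$ and $e(u)\le C(L/n)^{1/2}\le\delta^2$. Its cube is kept, so (A.6) gives $\widetilde V_n\le\widehat V_n+\eta+C/n$.

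Conversely, (A.6) shows that every candidate value is at least $\widehat V_n-\eta$. Now apply (A.5). □

#### A.3.3 Proof of Theorem 1: setting (C)

*Step 1. Accuracy of each batch.* Extend the stream indefinitely and consider the first $n$ batches of each search. Conditional on the past, each batch has a fixed size and consists of independent observations.

Put $\mu_Q=P\omega_Q$. Since $0\le\omega_Q\le C_0h$, Bernstein's inequality gives

$$|\bar\omega-\mu_Q|\le(\mu_Q+\varepsilon)/2$$

with failure probability at most $2e^{-L^2/C}$. On this event, stopping implies $\mu_Q\le5\varepsilon$. Splitting implies $\mu_Q\ge\varepsilon$ and $\mu_Q/3\le\bar\omega\le2\mu_Q$.

At a node of a child cube, $(\Pi_{h/2}-\Pi_h)\ell_x$ equals $R_h\ell_x$. It is bounded by $C_0h$ and has second moment at most $C_0h\mu_Q$. A second application of Bernstein's inequality shows that all nodal errors in the batch are at most $\varepsilon$, with failure probability at most $Ce^{-L^2/C}$. All these events hold together with high probability.

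*Step 2. Resources.* A split requires $C_0h>2\varepsilon$, so the depth is $O(L)$. There are $h_0^{-p}$ searches, and hence the memory is polylogarithmic.

Splitting $Q$ and testing its children costs at most $CL^2h\mu_Q/\varepsilon^2$ observations. By Lemma A.1(ii), each level of a search costs at most $CL^2h_0^2/\varepsilon^2$. Including its first test, a search therefore finishes within

$$CL^3h_0^2/\varepsilon^2\le CnL^{-5}\le n-n'$$

observations, and in particular within $n$ batches.

*Step 3. Conclusion.* On every terminal cube,

$$|T_Q-\Pi_{h_0}F_{n'}-R_{h_0}F|\le CL\varepsilon+\mu_Q\le CL^{-2}n^{-1/2}.$$

These cubes cover the chart. Hence (A.1) gives $|\widetilde V_n-\widehat V_n|\le CL^{-3/2}n^{-1/2}$. □

#### A.3.4 Proof of Lemma A.2

*Step 1. Reduction to sign vectors.* Define $\sigma(M)\in\{0,\pm1\}^K$ by letting $\sigma_a(M)$ be the sign of $\mathbb E[W^a\mid M]$ when its absolute value exceeds $\tau$, and zero otherwise. The quantity to be bounded equals

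$$\mathbb E\{\langle\sigma(M),W\rangle-\tau\|\sigma(M)\|_1\}.$$

The integrand is at most $2bnK\le e^\Lambda$, and $\sigma(M)$ ranges over a deterministic set of at most $2^S$ vectors. For a nonzero $\sigma$ in this set, let $A$ be its support and put

$$k=|A|,\qquad Y_t=\frac1k\sum_{a\in A}\sigma_aw_t^a,\qquad v_t=\frac1k\sum_{a\in A}g_a(X_t)^2 .$$

It suffices to show that, outside an event of probability $2e^{-4\Lambda}$, all these vectors satisfy

$$\sum_{t\in I}Y_t\le\tau+|I|\Theta/k.\tag{A.7}$$

Write $\mathbb E_{t-1}$ for expectation given $\mathcal F_{t-1}$. We have $|Y_t|\le2b$ and $\mathbb E_{t-1}Y_t=0$. By (A.2), $\mathbb E_{t-1}Y_t^2\le4\rho^2/k$.

*Step 2. Small increments.* Put $\lambda=2(S+4\Lambda)/\tau$. The inequality $\exp(y1\{y\le1\})\le1+y+y^2$ holds for all real $y$. It gives

$$\mathbb E_{t-1}\exp(\lambda Y_t1\{\lambda Y_t\le1\})\le\exp(4\lambda^2\rho^2/k).$$

By Markov's inequality and a union bound over $\sigma$, outside probability $e^{-4\Lambda}$,

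$$\sum_{t\in I}Y_t1\{\lambda Y_t\le1\}\le\tau/2+4|I|\lambda\rho^2/k.\tag{A.8}$$

*Step 3. A counting event.* Large increments are counted by random sparsification, as in Maurey's method and the margin bounds of Schapire et al. (1998). Let $\Gamma=\{2^i/\lambda:i\ge0\}\cap(0,2b)$, so that $|\Gamma|\le2\Lambda$. For $\gamma\in\Gamma$, put

$$j=\lceil150b\Lambda/\gamma\rceil\le300b\Lambda/\gamma.$$

Say that a list of $j$ signed indices $(a_i,\epsilon_i)$ *flags* time $t$ if

$$\frac1j\sum_i\epsilon_iw_t^{a_i}>\frac\gamma2\qquad\text{or}\qquad\frac1j\sum_ig_{a_i}(X_t)^2>b\gamma .$$

The indicator $\chi_t$ of this event satisfies $\mathbb E_{t-1}e^{\chi_t}\le\exp(2\mathbb E_{t-1}\chi_t)$. There are $(2K)^j\le e^{2j\Lambda}$ lists. Hence, outside probability $e^{-4\Lambda}$, every $\gamma$ and every list satisfy

$$\sum_{t\in I}\chi_t\le2\sum_{t\in I}\mathbb E_{t-1}\chi_t+7j\Lambda.\tag{A.9}$$

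*Step 4. Averaging over lists.* Fix $\sigma$. Draw the $a_i$ independently and uniformly from $A$, and take $\epsilon_i=\sigma_{a_i}$. Let $\bar\chi_t$ be the probability, over the list alone, that $t$ is flagged. By linearity, (A.9) holds for $\bar\chi_t$.

The summands of the first average have mean $Y_t$, second moment at most $4v_t$, and absolute value at most $2b$. Those of the second have mean $v_t$ and lie in $[0,b^2]$.

Suppose that $Y_t>\gamma$. If $v_t>2b\gamma$, Chebyshev's inequality for the second average gives $1-\bar\chi_t\le2b/(j\gamma)$. Otherwise, Chebyshev's inequality for the first gives $1-\bar\chi_t\le32b/(j\gamma)$. In both cases $\bar\chi_t\ge1/2$.

Suppose instead that $Y_t\le\gamma/4$ and $v_t\le b\gamma/2$. Bernstein's inequality for both averages gives

$$\bar\chi_t\le2\exp\{-j\gamma/(75b)\}\le e^{-\Lambda}.$$

The conditional variance bound and (A.3) therefore yield

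$$\mathbb E_{t-1}\bar\chi_t\le\frac{64\rho^2}{k\gamma^2}+\frac Kk\Big(\frac{2\rho^2}{b\gamma}\Big)^{q+1}+e^{-\Lambda}.$$

Substituting in (A.9) and using $|I|\le e^\Lambda$, we obtain

$$\gamma\,\#\{t\in I:Y_t>\gamma\}\le\frac{C|I|}k\Big\{\frac{\rho^2}\gamma+\frac{K(\rho^2/b)^{q+1}}{\gamma^q}\Big\}+Cb\Lambda^2 .$$

*Step 5. Summation.* Every $Y_t>1/\lambda$ lies in $(\gamma,2\gamma]$ for some $\gamma\in\Gamma$. Thus

$$\sum_{t\in I}Y_t1\{\lambda Y_t>1\}\le\frac{C|I|}k\{\lambda\rho^2+K\lambda^q(\rho^2/b)^{q+1}\}+Cb\Lambda^3 .$$

The last term is $C\Lambda^{-2}\le\tau/2$ when $\Lambda_0$ is large. Since $\lambda\le400S\Lambda^2$, adding (A.8) proves (A.7). □

#### A.3.5 Proof of Proposition A.1

It suffices to prove the bound for each fixed seed and then average. All expectations are under $P_0$. The states then have the Markov property

$$\mathbb E[U\mid M_t]=\mathbb E\big[\mathbb E[U\mid M_s]\mid M_t\big]\quad\text{for $\mathcal F_s$-measurable $U$ and $s\le t$.}\tag{A.10}$$

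*Step 1. Capped likelihood ratios.* Fix $a$ and omit it from the notation. Define $Z_0=1$ and

$$w_t=Z_{t-1}g(X_t),\qquad \widetilde Z_t=\mathbb E[Z_{t-1}+w_t\mid M_t],\qquad Z_t=\min(\widetilde Z_t,2).$$

The likelihood ratio of $M_t$ obeys the same recursion without the cap. Since $1+g\ge0$, induction shows that $Z_t$ is nonnegative and at most this likelihood ratio. Hence

$$\mathrm{TV}_a\le\mathbb E(1-Z_n)_+ .$$

*Step 2. Dyadic decomposition.* For each interval $I=(i2^j,(i+1)2^j]\subset(0,n]$, with integers $i,j\ge0$, put

$$D_I=\mathbb E\Big[\sum_{t\in I}w_t\,\Big|\,M_{\max I}\Big],\qquad \beta_I=\operatorname{sign}(D_I)(|D_I|-\tau)_+ .$$

Let $\mathcal D(t)$ be the partition of $(0,t]$ given by the binary expansion of $t$. It has at most $2\Lambda$ intervals. Define

$$H_t=\mathbb E\Big[\sum_{s\le t}w_s\,\Big|\,M_t\Big],\qquad B_t=\sum_{I\in\mathcal D(t)}\mathbb E[\beta_I\mid M_t],\qquad G_t=H_t-B_t .$$

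By (A.10), $G_t=\sum_{I\in\mathcal D(t)}\mathbb E[D_I-\beta_I\mid M_t]$. Therefore $|G_t|\le2\Lambda\tau=1/20$.

*Step 3. Contraction.* Put $U_t=Z_t-1-G_t$, so that $U_0=0$. Since $1+G_t\le2$, capping cannot increase the distance to $1+G_t$. Also $H_t=\mathbb E[H_{t-1}+w_t\mid M_t]$ by (A.10). Consequently,

$$|U_t|\le|\widetilde Z_t-1-G_t|=\big|\mathbb E[U_{t-1}\mid M_t]+B_t-\mathbb E[B_{t-1}\mid M_t]\big| .$$

By (A.10), intervals common to $\mathcal D(t-1)$ and $\mathcal D(t)$ cancel in $B_t-\mathbb E[B_{t-1}\mid M_t]$. As $t$ increases, each interval enters $\mathcal D(t)$ at most once and leaves at most once. Taking expectations and summing over $t$ gives $\mathbb E|U_n|\le2\sum_I\mathbb E|\beta_I|$. Thus

$$\mathrm{TV}_a\le\frac1{20}+2\sum_I\mathbb E|\beta_I^a|.$$

*Step 4. Averaging over alternatives.* There are at most $2n$ dyadic intervals, of total length at most $2\Lambda n$. Lemma A.2 gives

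$$\frac1K\sum_a\mathrm{TV}_a\le\frac1{20}+\frac{4\Lambda n\Theta}K+8ne^{-3\Lambda}.$$

This is at most $1/10$ when $C$ and $\Lambda_0$ are large. □

#### A.3.6 Proof of Theorem 2

*Step 1. Alternatives.* Use affine coordinates $(y,z)\in\mathbb F\times\mathbb F^{q-1}\cong\mathbb R^p$, in which $P_0$ has a smooth positive density $f_0$. For $a=(a_0,\ldots,a_{q-1})\in\mathbb F^q$, put

$$\zeta_a(y,z)=y+a_0+\sum_{i=1}^{q-1}z_ia_i .$$

The set $\{\zeta_a=0\}$ is the affine part of a projective hyperplane. By (G2), that hyperplane is the cut locus of a point $m_a$. For small $h$, let $a$ range over $h\mathbb Z^p\cap[0,1]^p$. The number $K$ of such points satisfies $h^{-p}\le K\le(2/h)^p$.

Choose a smooth radial function $\psi$ on $\mathbb F\cong\mathbb R^c$, supported in the unit ball, such that $|\psi|\le1$, all moments of degree less than $p$ vanish, and $\int\psi(\zeta)|\zeta|\,d\zeta>0$. This is possible because, on $[1/2,1]$, the function $t$ is not a linear combination of even powers of $t$. Also choose a smooth nonzero $\chi$ with values in $[0,1]$, supported in $\{|z|\le1\}$. For $\beta>0$, define

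$$g_a=\beta\,\chi(z)\,\psi(\zeta_a/h)/f_0(y,z).$$

These functions are supported in a fixed compact part of the chart and extend smoothly by zero. They satisfy $P_0g_a=0$ and $|g_a|\le C\beta$.

*Step 2. Separation.* Squared distance to $\mathrm{Cut}(m_a)$ is smooth near that submanifold and has positive definite normal Hessian. In the coordinates $(\zeta,z)$ with $\zeta=\zeta_a$, (G2) therefore gives

$$d(x,m_a)^2=D^2-2D\sqrt{Q_{a,z}(\zeta)}+O(|\zeta|^2).$$

By compactness, the quadratic forms $Q_{a,z}$ are uniformly positive definite and the remainder is uniform.

Since $\psi$ is radial, $\int\psi\sqrt{Q_{a,z}}\,d\zeta$ equals $\int\psi|\zeta|\,d\zeta$ times the spherical average of $\sqrt{Q_{a,z}}$. It is thus bounded below by a positive constant. The Fréchet function of $P_0$ is constant by homogeneity. For small $h$, it follows that

$$V(P_a)-V(P_0)\le\int d(x,m_a)^2g_a\,dP_0\le-\beta h^{c+1}/C.\tag{A.11}$$

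*Step 3. A Fourier estimate.* For a Schwartz function $\varphi$ on $\mathbb F$, put $T_\varphi u=\sum_au_a\varphi(\zeta_a)$. The real inner product on $\mathbb F$ satisfies $\langle\eta,z_ia_i\rangle=\langle\bar z_i\eta,a_i\rangle$. Hence the Fourier transform of $T_\varphi u$ in $y$ is

$$\widehat\varphi(\eta)\,U(\eta,\bar z\eta),\qquad\text{where}\quad U(v)=\sum_au_ae^{\mathrm i\langle v,a\rangle}.$$

The map $z\mapsto\bar z\eta$ is a similarity with Jacobian $|\eta|^\kappa$. The function $U$ is $2\pi/h$-periodic in each real coordinate. By Parseval's identity, the integral of $|U|^2$ over a ball of radius $4R$ is at most $C(R+h^{-1})^p\|u\|_2^2$.

Apply Plancherel's theorem in $y$ and split into dyadic shells in $\eta$. This gives

$$\int_{|z|\le1}\!\int|T_\varphi u|^2\,dy\,dz\le C\|u\|_2^2\sum_{R\in2^{\mathbb Z}}R^{-\kappa}(R+h^{-1})^p\sup_{R\le|\eta|<2R}|\widehat\varphi(\eta)|^2.\tag{A.12}$$

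For $\varphi=\psi(\cdot/h)$, the vanishing moments give $|\widehat\varphi(\eta)|\le Ch^c\min(|h\eta|^p,|h\eta|^{-p})$. The sum in (A.12) is then at most $Ch^c$. Hence (A.2) holds with

$$\rho^2=C_2\beta^2h^c$$

for every sufficiently large constant $C_2$.

*Step 4. Overlap of tubes.* We need a discrete restricted weak-type form of the Radon transform inequality of Oberlin & Stein (1982). It follows from the standard splitting into high and low frequencies.

Let $|A|=k$, $\varphi_h=\psi^2(\cdot/h)$ and $N_A=T_{\varphi_h}1_A$, so that $0\le N_A\le k$. Take a Schwartz function $\vartheta$ whose Fourier transform equals one on the unit ball, and put $\vartheta_w=w^{-c}\vartheta(\cdot/w)$. Then $|\varphi_h*\vartheta_w|\le C_3(h/w)^c$ for some $C_3\ge1$.

Given $0<\mu<k$, define $w\ge h$ by $C_3k(h/w)^c=\mu/2$, and put $\varphi=\varphi_h-\varphi_h*\vartheta_w$. Wherever $N_A>\mu$, we have $|T_\varphi1_A|>\mu/2$.

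The transform $\widehat\varphi$ vanishes for $|\eta|\le1/w$ and is bounded by $Ch^c\min(1,|h\eta|^{-p})$. The sum in (A.12) is therefore at most

$$Ch^c(w/h)^\kappa\le Ch^c(k/\mu)^{q-1},$$

because $\kappa=c(q-1)$. Chebyshev's inequality gives

$$\mathrm{Leb}\{|z|\le1,\ N_A>\mu\}\le Ch^ck^q\mu^{-(q+1)}.$$

This also holds for $\mu\ge k$, when the set is empty.

On the common compact support of the $g_a$, the density $f_0$ is bounded and $\sum_{a\in A}g_a^2\le C\beta^2N_A$. The left side of (A.3) is consequently at most

$$\frac{Ch^c}k\Big(\frac{\beta^2}v\Big)^{q+1}=\frac{C}{C_2^{q+1}}\cdot\frac{h^{-p}}k\Big(\frac{\rho^2}v\Big)^{q+1}.$$

Thus (A.3) holds once $C_2$ is large.

*Step 5. Choice of parameters.* Take

$$\Lambda=4\log n,\qquad h=(nS^{1/q})^{-1/(p+c)},\qquad \beta=\Lambda^{-C_4}S^{-(q-1)/(2q)} .$$

Then $h^{-p}=(n^qS)^{1/(q+1)}\le n$, so $\Lambda\ge\log(nKS)$ for large $n$. Moreover,

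$$\rho^2=C_2\Lambda^{-2C_4}(nS^q)^{-1/(q+1)}.$$

It follows that

$$\frac{n\rho^2S}{K}\le C_2\Lambda^{-2C_4},\qquad n\rho^2(S\rho^2)^q=(C_2\Lambda^{-2C_4})^{q+1}.$$

For large $C_4$, we also have $|g_a|\le\Lambda^{-5}$, and Proposition A.1 supplies an $a$ with $\mathrm{TV}_a\le1/10$. Since $\beta h^{c+1}=\Lambda^{-C_4}r_{p,c}(n,S)$, (A.11) gives the required separation with $P_1=P_a$.

The assertion for estimators is the usual two-point bound. Under $P_0$, a valid interval contains $V(P_0)$ with probability at least $0.9$ and $V(P_1)$ with probability at least $0.8$. It therefore contains both with probability at least $0.7$. □

#### A.3.7 Proof of Corollary 1

*Step 1. Removing the horizon.* Starting from a large $n_1$, put $n_{i+1}=n_i+\lceil n_i/\log^4n_i\rceil$. Run the $i$th copy of the algorithm, with $S=n_i^s$, on the observations numbered $\lfloor n_i/\log^4n_i\rfloor+1$ through $n_i$. Report its output at times $n_i\le n<n_{i+1}$, and report zero before $n_1$.

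At time $n$, only $O(L^5)$ copies are active, and each has horizon $O(nL^4)$. This proves the memory bound.

The window used at time $n$ omits $O(nL^{-4})$ of the first $n$ observations. As in (A.1), its empirical Fréchet function is within $CL^{-3/2}n^{-1/2}$ of $F_n$ with high probability. By Theorem 1,

$$\mathbb P\big[|\widetilde V_n-\widehat V_n|>C\{n^{-1/2}+r(n,n^s)\}/L\big]\le Cn^{-3}.\tag{A.13}$$

The Borel–Cantelli lemma and (2) give the almost-sure assertion.

*Step 2. Coverage.* The process $\Xi_n=n\|F_n-F\|_\infty$ is a submartingale. The losses are Lipschitz in a finite-dimensional parameter, so Dudley's entropy bound gives $\mathbb E\Xi_n\le C\sqrt n$. Bounded differences then gives

$$\mathbb Ee^{\lambda\Xi_n}\le\exp(C\lambda\sqrt n+C\lambda^2n),\qquad\lambda>0.$$

Apply Doob's inequality up to time $2^i$ with error probability $\alpha/(4i^2)$, and sum over $i\ge1$. With probability at least $1-\alpha/2$,

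$$|\widehat V_n-V|\le C_\alpha(\log\log n/n)^{1/2}\quad\text{for all }n\ge3.$$

The probabilities in (A.13) sum to at most $\alpha/2$ beyond some $n_0(\alpha)$. Enlarging $C_\alpha$ covers the earlier times. □

#### A.3.8 Proof of Corollary 2

*Step 1. Parts (i) and (ii).* The upper bounds follow from Theorem 1 and $\mathbb E|\widehat V_n-V|\le Cn^{-1/2}$. Theorem 2 gives the lower bound involving $r_{p,c}$.

A law with masses $\pi$ and $1-\pi$ at two points at distance $D$ has variance $\pi(1-\pi)D^2$. Comparing $\pi=1/4$ with $\pi=1/4+n^{-1/2}/10$ gives the lower bound of order $n^{-1/2}$.

For $\kappa\ge3$ we have $s_{p,c}>0$, so (2) and Theorem 2 exclude polylogarithmic memory. Setting (C) covers $\kappa\le2$. The entry for products in Table 1 follows because $V$ and $\widehat V_n$ are additive over factors.

*Step 2. Part (iii).* In each space we exhibit a rescaled isometric copy of $\mathbb{RP}^q$ with the following property: any centre can be replaced by a centre in the copy without increasing its distance to any point of the copy. A law on the copy then has the same variance in the copy and in the whole space, and Theorem 2 applies. Let $\angle(v,w)\in[0,\pi/2]$ denote the angle between lines.

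For the Grassmannian, distance is the Euclidean norm of the principal angles. Fix a $(k-1)$-plane $E$ and use the planes $E\oplus\mathbb Rw$ with $w\perp E$. Every $k$-plane $H$ contains a unit vector $v\perp E$. The largest principal angle between $H$ and $E\oplus\mathbb Rw$ is at least $\angle(v,w)$. Thus $H$ can be replaced by $E\oplus\mathbb Rv$.

For rotations, distance is the Euclidean norm of the rotation angles. Translate $\mathrm{SO}(q+1)$ to the orthogonal matrices of determinant $-1$, and use the reflections $H_w=I-2ww^\top$ with $|w|=1$. They satisfy $d(H_v,H_w)=2\angle(v,w)$.

Every orthogonal $R$ of determinant $-1$ has a unit vector $v$ with $Rv=-v$. The distance $d(R,H_w)$ is at least the angle between the vectors $Rv$ and $H_wv$, which equals $2\angle(v,w)$. Thus $R$ can be replaced by $H_v$. □
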